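\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arcosh}{arcosh}
\def\AOMP{{A$^\star$OMP}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bPhi{\mathbf{\Phi}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Kmax{K_{\max}}
\def\fE{f_{\mathrm{Exc}}}
\def\WE{W_{\mathrm{Exc}}}

\begin{document}

\begin{frontmatter}
\title{An Asymptotically Optimal Cost Model for Unpruned \AOMP:\\ Run Time Tails and the Cutoff Rate for Gaussian Measurements\\ at Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A$^\star$ orthogonal matching pursuit (\AOMP) explores a tree of supports in an order set by a cost model. We ask which cost model is best and what the search costs on average. We treat the unpruned search with $M$ noise-free Gaussian measurements of a $K$-sparse signal in $\mathbb{R}^N$, when $K\to\infty$, $K/N\to0$ and $2K\ln(N/K)/M\to R\in(0,\infty)$.
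We introduce a cost model which needs no knowledge of the nonzero coefficients, and we find the large deviation law of its number of iterations for every signal.
Up to a factor $e^{o(M)}$, this model minimizes every positive moment of the number of iterations among all cost models computed from the measurements and the atoms of a path, including those tuned to the coefficients.
Constant amplitude signals are asymptotically the hardest. For them, the optimal mean is $e^{o(M)}$ if $R\le1$, and it is $\exp\{\frac M2(\sqrt{R^2-1}-\arcosh R)+o(M)\}$ if $R>1$.
Thus, in the worst case over signals, requiring a small mean run time causes no loss of rate, in contrast to sequential decoding.
Consequently, for every $R<1$, a hybrid with basis pursuit solves the $\ell_0$ problem with probability one, using one linear program and a vanishing expected number of further operations.
\end{abstract}

\begin{keyword}
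compressed sensing \sep A$^\star$ orthogonal matching pursuit \sep cost model \sep distribution of computation \sep cutoff rate
\end{keyword}
\end{frontmatter}

\section{Introduction}

A$^\star$ orthogonal matching pursuit (\AOMP), due to Karahanoglu and Erdogan \cite{KE12,KE16}, replaces the single path of orthogonal matching pursuit (OMP) by a best-first search over many candidate supports. A cost model decides which candidate is extended next. The simulations in \cite{KE16} show that this choice strongly affects the average run time. That work notes that optimality of a cost model is hard to establish, and it suggests looking for models adapted to the statistics of the signal.

This paper identifies an asymptotically optimal cost model for the unpruned search with Gaussian measurements at sublinear sparsity. The unpruned search always finds the signal, so the quantity of interest is the distribution of its run time. The mean is not determined by the behaviour on a typical matrix, because an exponentially rare matrix can cause an exponentially long search. We therefore determine the whole tail on the exponential scale, for each signal separately.

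\subsection{Compressed Sensing}
\label{sec:CS}

A $K$-sparse signal $\x\in\mathbb{R}^N$ is observed through $\y=\bPhi\x$, where $\bPhi\in\mathbb{R}^{M\times N}$ has independent standard Gaussian entries. The columns of $\bPhi$ are called atoms. If $2K\le M$, then $\x$ is almost surely the unique solution of
\begin{equation}\label{eq:l0}
\min\|\mathbf z\|_0\quad\text{subject to}\quad\bPhi\mathbf z=\y .
\end{equation}
For general matrices this problem is NP-hard \cite{Nat}.

The nonzero values of $\x$ form an arbitrary deterministic vector $\xi\in(\mathbb{R}\setminus\{0\})^K$. They are placed by a uniformly random injection $\pi:[K]\to[N]$, independent of $\bPhi$, so that $x_{\pi(j)}=\xi_j$. With $L=\ln(N/K)$, all results are stated in the regime
\begin{equation}\label{eq:regime}
K\to\infty,\qquad L\to\infty,\qquad 2KL/M\to R\in(0,\infty).
\end{equation}
The ratio $K/N$ may vanish arbitrarily slowly. We call $R$ the \emph{rate}.

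Basis pursuit (BP), which minimizes $\|\mathbf z\|_1$ instead, has its phase transition at $R=1$ \cite{DT}. We use the following quantitative form \cite[Corollary 3.3 and Proposition 3.10]{CRPW}. If $\omega^2=2KL+5K/4$ and $M\ge\omega^2+1$, then
\begin{equation}\label{eq:BP}
\Pb(\x\text{ is not the unique BP solution})\le\exp\Big\{-\tfrac12\big(M/\sqrt{M+1}-\omega\big)^2\Big\}.
\end{equation}

\subsection{A$^\star$ Orthogonal Matching Pursuit}

\subsubsection{Notation}

We write $[K]=\{1,\dots,K\}$, and $\T=\pi([K])$ is the true support. $\bPhi_S$ consists of the atoms indexed by $S$. We set
\[
n=M/2,\qquad\theta=L/n,\qquad q=\lceil\sqrt L\,\rceil,\qquad\psi(t)=t-1-\ln t .
\]
Thus $K\theta\to R$, and exhaustive search visits $e^{nR+o(M)}$ supports. The function $\psi$ acts on positive definite matrices through their eigenvalues. $\tr_q$ is the sum of the $q$ largest eigenvalues, or of all of them if there are fewer. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

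All $O(\cdot)$ and $o(\cdot)$ terms, and the phrase ``for large $N$'', are uniform in $\xi$ and in the cost model. They may depend on $R$ and on constants declared fixed. Note that $K$, $\ln N$ and $qK\ln L$ are all $o(M)$.

\subsubsection{The Search and Its Termination}

A path is a sequence of distinct indices. Its residue $\mathbf r$ is the component of $\y$ orthogonal to its atoms. Fix $K\le\Kmax\le M-K$. Initially only the empty path is open. An iteration consists of the following steps.
\begin{enumerate}
\item Remove the open path of least cost, with ties broken lexicographically. This path is said to be \emph{expanded}.
\item Form all its extensions by one index. If one of them has zero residue, return it and stop.
\item Open each extension with fewer than $\Kmax$ indices, unless a path with the same support has been opened before.
\end{enumerate}
We call this the \emph{unpruned search}. It keeps the equivalent path pruning of \cite{KE12}, but it limits neither the number $B$ of children nor the number $P$ of stored paths. Almost surely any $M$ atoms are linearly independent, so a residue vanishes exactly when the path contains $\T$. The search therefore stops and recovers $\x$. We denote its number of iterations under the cost model $f$ by $W_f$.

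\subsubsection{Cost Models}

A \emph{cost model} is any measurable function, with values in $\mathbb{R}\cup\{+\infty\}$, of $\y$, the ordered indices of a path, and the atoms on that path. It may depend on $M$, $N$, $K$, $\Kmax$ and $\xi$, but it is not given $\pi$. For a path of length $l$, examples are the multiplicative model $\alpha^{\Kmax-l}\|\mathbf r\|$ of \cite{KE12} and the adaptive-multiplicative model of \cite{KE16}. Bayesian scores built from the exact coefficients are also allowed.

We now define a new model. Let $A\subseteq S\subset[N]$ with $|S|<K$, and put $D=S\setminus A$. Let $\Pi_A$ be the orthogonal projector onto the span of $\y$ and $\bPhi_A$. Set
\begin{equation}\label{eq:YZ}
Y(D|A)=\tfrac1M\bPhi_D^\top\Pi_A\bPhi_D,\qquad Z(D|A)=\tfrac1M\bPhi_D^\top(I-\Pi_A)\bPhi_D .
\end{equation}
The \emph{excess} (Exc) cost model is
\begin{equation}\label{eq:cost}
\fE(S)=\max_{A\subseteq S}\Big\{\theta|D|-\tr_qY(D|A)-\tr_q\psi\big(Z(D|A)\big)\Big\}.
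\end{equation}
It is run with $\Kmax=K$, and $\WE$ denotes its number of iterations.

The term $\theta|D|$ charges for the number of ways to choose $D$. The two traces measure how unlikely the atoms in $D$ would be if they were independent of $\y$ and $\bPhi_A$. The maximum over $A$ prevents a few very good atoms from paying for many poor ones.

\subsubsection{Relations to Earlier Work}

The guarantees for {\AOMP} in \cite{KE16} and for multipath matching pursuit in \cite{KWS} are recovery conditions based on restricted isometry. They do not compare cost models. Evidence that order $K\ln(N/K)$ measurements are needed for fast recovery comes from the overlap gap property \cite{GZ}, from Markov chains \cite{CSZ} and from low-degree polynomials \cite{FP}. These works locate thresholds for success with high probability. To our knowledge, neither the run time tail of best-first sparse recovery nor an optimal cost model has been determined before.

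Expected polynomial time is usually obtained by backing up a fast heuristic with a slow exact method \cite{DF}. With exhaustive search as the backup, the bound \eqref{eq:BP} gives this for $R<1/4$, that is, from about $8K\ln(N/K)$ measurements. We reach the BP threshold $2K\ln(N/K)$ itself.

The closest theory is that of sequential decoding. Best-first search is the stack algorithm \cite{Jel}, and balancing length against information is the idea of the Fano metric \cite{Fano}. Metrics for unknown channels appear in \cite{LZ}. Jacobs and Berlekamp \cite{JB} showed that the computation has a Pareto tail. Its mean becomes unbounded above the cutoff rate \cite{Ari}, which is only half the capacity for very noisy channels. In that theory there is one correct path. Here the true indices may be found in any of $K!$ orders, a feature pointed out in \cite{KE16}. A rare event must obstruct all of these orders, and this changes the answer.

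Three tools are adapted from elsewhere. Lemma~\ref{lem:count} uses the high moment method for subgraph counts \cite{JOR}. Theorem~\ref{thm:lower} combines the change of measure of \cite{JB} with an information density bound given part of the support, as in \cite{SC}. Theorem~\ref{thm:worst} uses submodular uncrossing of the kind found in graph searching \cite{BS}.

\subsection{Outline and Contributions}

All statements concern the unpruned search in the regime \eqref{eq:regime}, apart from a remark on pruning in Section~\ref{sec:pruning}.

Section~\ref{sec:theory} defines a rate function for each coefficient vector. Theorem~\ref{thm:upper} bounds the tail of $\WE$ by this function, and Theorem~\ref{thm:lower} gives the matching lower bound for every cost model. Hence a single model minimizes all positive moments for all signals, up to $e^{o(M)}$ (Corollary~\ref{cor:opt}). Knowledge of the signal statistics cannot improve the exponent.

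Section~\ref{sec:stat} evaluates the law. Theorem~\ref{thm:worst} proves that constant amplitude random sign (CARS) signals are asymptotically the hardest, in line with empirical observations for greedy methods \cite{MD,KE16}. Theorem~\ref{thm:cutoff} gives their tail and moments explicitly, and shows that the worst-case cutoff rate is $R=1$. Theorem~\ref{thm:hybrid} gives the exact hybrid solver. Proposition~\ref{prop:unif} shows that for uniformly spread magnitudes, the mean does become exponential before the typical run time does.

\section{Theoretical Analysis of the Run Time}
\label{sec:theory}

We first express the difficulty of an instance through the Gram matrix of its true atoms. We then show that the false atoms almost never add to this difficulty, and that no cost model avoids it.

\subsection{The Barrier of a Gram Matrix}

Let $H$ be a positive definite $K\times K$ matrix, and give $\mathbb{R}^K$ the inner product $\langle u,v\rangle_H=u^\top Hv$. The basis vector $e_j$ represents the $j$th true atom, and $\xi$ represents $\y$. Let $V_A=\operatorname{span}(\xi,\,e_j:j\in A)$.

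Take $A\subseteq S\subsetneq[K]$ and $D=S\setminus A$. Project the vectors $e_j$, $j\in D$, onto $V_A$ and onto its $H$-orthogonal complement. Denote the two Gram matrices by $Y_H(D|A)$ and $Z_H(D|A)$. Their sum is $H_{DD}$. The second is positive definite, because $\xi$ has a nonzero entry outside $S$. For the empirical Gram matrix
\[
H_0=\tfrac1M\big(\langle\boldsymbol\phi_{\pi(i)},\boldsymbol\phi_{\pi(j)}\rangle\big)_{i,j\in[K]}
\]
of the true atoms, they equal the matrices \eqref{eq:YZ} for $\pi(D)$ and $\pi(A)$.

Define
\[
J_H(S)=\tr(H_{SS}-I)-\ln\det Z_H(S|\emptyset),\qquad F_H(S)=\theta|S|-J_H(S).
\]
Gram--Schmidt orthogonalization gives $\det Z_H(S|\emptyset)=\det Z_H(A|\emptyset)\det Z_H(D|A)$. Therefore
\begin{equation}\label{eq:chain}
J_H(S)-J_H(A)=\tr Y_H(D|A)+\tr\psi\big(Z_H(D|A)\big)\ge0 .
\end{equation}
Adding $j$ to $S$ changes $F_H$ by $\theta+1-H_{jj}+\ln\dist_H^2(e_j,V_S)$, which is nonincreasing in $S$. Thus $F_H$ is submodular:
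\begin{equation}\label{eq:sub}
F_H(S\cup S')+F_H(S\cap S')\le F_H(S)+F_H(S')\qquad\text{if }S\cup S'\ne[K].
\end{equation}

A \emph{chain} is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_{K-1}\subset[K]$ with $|S_k|=k$. The excess of a set and the \emph{barrier} of $H$ are
\[
\ex_H(S)=\max_{A\subseteq S}\{F_H(S)-F_H(A)\},\qquad\Delta_\xi(H)=\min_{\text{chains}}\ \max_k\ \ex_H(S_k).
\]
By \eqref{eq:chain}, $0\le\Delta_\xi(H)\le K\theta$. Finally, put $\Psi(H)=\tr\psi(H)$ and define the rate function
\begin{equation}\label{eq:kappa}
\kappa_\xi(w)=\inf\{\Psi(H):\Delta_\xi(H)\ge w\},\qquad\inf\emptyset=\infty .
\end{equation}

\subsection{Preliminaries}

We use the standard bounds on extreme singular values of Gaussian matrices and the Hanson--Wright inequality \cite{Ver}, together with the following three lemmas.

\begin{lemma}\label{lem:bounds}
Fix $C$, and let $\Psi(H)\le C$. Write $Y=Y_H(D|A)$ and $Z=Z_H(D|A)$. Then $\|H\|$, $\|H^{-1}\|$, $\|H-I\|_F$, $\tr Y$ and $\|Z-I\|_F$ are $O(1)$. If $\rank(H-I)\le k$, then $\rank Y\le k+1$ and $\rank(Z-I)\le2k+1$.
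\end{lemma}
\begin{proof}
The set $\{\psi\le C\}$ is a compact subset of $(0,\infty)$ on which $(t-1)^2=O(\psi(t))$. This gives the first three bounds. Let $g\in V_A$ be an $H$-unit vector which is $H$-orthogonal to all $e_j$, $j\in A$, and let $c=Hg$. Then $\|c\|^2\le\|H\|$, and
\[
Y=H_{DA}H_{AA}^{-1}H_{AD}+c_Dc_D^\top,\qquad Z-I=(H-I)_{DD}-Y .
\]
Since $H_{DA}$ is a submatrix of $H-I$, we have $\tr Y\le\|H^{-1}\|\|H-I\|_F^2+\|H\|$. The remaining claims follow from the two identities and $\|Y\|_F\le\tr Y$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $d\le K$, $0\le p\le K$ and $M-K\le m\le M$. Let $G_1\in\mathbb{R}^{m\times d}$ and $G_2\in\mathbb{R}^{p\times d}$ be independent standard Gaussian matrices. Put $Z=G_1^\top G_1/M$ and $Y=G_2^\top G_2/M$. For fixed $C>0$, uniformly in $d,p,m$ and $t\le C$,
\[
\Pb\big(\tr_qY+\tr_q\psi(Z)\ge t\big)\le e^{-nt+o(M)} .
\]
\end{lemma}
\begin{proof}
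Choose $b>1$ with $\psi(b),\psi(1/b)\ge C$. Let $\mathcal G$ be the set of pairs $(\Gamma_1,\Gamma_2)$ of matrices of rank at most $q$ with the following properties: $\Gamma_1$ is symmetric $d\times d$, the spectrum of $I-\Gamma_1$ lies in $[1/b,b]$, and $\Gamma_2$ is $p\times d$ with $\|\Gamma_2\|_F^2\le C$. Define
\[
\Xi(\Gamma_1,\Gamma_2)=\tr(\Gamma_1Z)+\ln\det(I-\Gamma_1)+2M^{-1/2}\tr(\Gamma_2^\top G_2)-\|\Gamma_2\|_F^2 .
\]
For a fixed pair, Gaussian integration gives
\begin{equation}\label{eq:mgf}
\E e^{n\Xi}=\det(I-\Gamma_1)^{(M-m)/2}\le b^{qK/2}=e^{o(M)} .
\end{equation}

We claim that $\max_{\mathcal G}\Xi\ge\min\{C,\tr_qY+\tr_q\psi(Z)\}$. For $z>0$, let $\bar z$ be the nearest point of $[1/b,b]$ and let $\gamma=1-1/\bar z$. Then $\gamma z+\ln(1-\gamma)\ge\min\{\psi(z),C\}$. Give $\Gamma_1$ these eigenvalues $\gamma$ on the $\min\{q,d\}$ eigenvectors of $Z$ with the largest $\psi(z)$. Let $\Gamma_2$ be the best rank $q$ approximation of $G_2/\sqrt M$, scaled down to Frobenius norm $\sqrt C$ if necessary. It contributes at least $\min\{\tr_qY,C\}$, which proves the claim.

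Discretizing singular values and singular vectors gives a $1/L$-net of $\mathcal G$ in the nuclear norm with $e^{O(qK\ln L)}=e^{o(M)}$ points. Outside an event of probability $e^{-Cn}$, we have $\|G_1\|,\|G_2\|=O(\sqrt M)$. In that case, moving to the nearest net point changes $\Xi$ by $O(1/L)$. Markov's inequality, \eqref{eq:mgf} and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{lem:proxy}
Fix $C$. Suppose that $\Psi(H)\le C$, that $\rank(H-I)\le k$ with $1\le k\le q/3$, and that $(1-\eta)H\preceq H_0\preceq(1+\eta)H$ with $\eta\le1/2$. Then, for all $S\subsetneq[K]$,
\[
\fE(\pi(S))\le\ex_H(S)+O(\eta\sqrt k).
\]
\end{lemma}
\begin{proof}
Fix $A\subseteq S$. Let $Y,Z$ be the matrices for $H$, and $Y_0,Z_0$ those for $H_0$. By \eqref{eq:cost} and \eqref{eq:chain}, it suffices to show that
\[
\tr_q\psi(Z_0)\ge\tr\psi(Z)-O(\eta\sqrt k),\qquad\tr_qY_0\ge\tr Y-O(\eta\sqrt k).
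\]

For $u$ supported on $D$, we have $u^\top Zu=\min_{v\in V_A}\|u-v\|_H^2$, and $V_A$ does not depend on $H$. Hence the ordered eigenvalues of $Z_0$ are $\gamma_iz_i$, where $z_i$ are those of $Z$ and $|\gamma_i-1|\le\eta$. Moreover,
\[
\psi(\gamma_iz_i)=\psi(z_i)+(\gamma_i-1)(z_i-1)+\psi(\gamma_i)\ge\psi(z_i)-\eta|z_i-1| .
\]
By Lemma~\ref{lem:bounds}, at most $3k\le q$ of the $z_i$ differ from $1$. Summing over them gives the first bound, with error at most $\eta\sqrt{3k}\,\|Z-I\|_F$.

Next, $(u^\top Yu)^{1/2}=\max\{\langle u,v\rangle_H:v\in V_A,\ \|v\|_H\le1\}$. The two inner products differ by at most $\eta\|u\|_H\|v\|_H$. Testing the formula for $Y_0$ with $v/\sqrt{1+\eta}$, where $v$ is the maximizer for $Y$, gives
\[
(u^\top Y_0u)^{1/2}\ge(u^\top Yu)^{1/2}-2\eta\|u\|_H .
\]
Let $\lambda_i$ be the ordered eigenvalues of $Y$. By the Courant--Fischer theorem, those of $Y_0$ are at least $\lambda_i-4\eta\sqrt{\|H\|\lambda_i}$. At most $k+1$ of the $\lambda_i$ are nonzero, and their sum is $O(1)$. The Cauchy--Schwarz inequality gives the second bound.
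\end{proof}

\subsection{The Number of Cheap Paths}

The next lemma is the reason for the maximum in \eqref{eq:cost}. The probability of having too many cheap supports decays faster than any exponential in $M$.

\begin{lemma}\label{lem:count}
Let $X(w)$ be the number of sets $S\subset[N]$ with $|S|<K$ and $\fE(S)\le w$. Fix $\varepsilon,C>0$. For large $N$ and all $w\ge0$,
\[
\Pb\big(X(w)>e^{n(w+\varepsilon)}\big)\le e^{-Cn}.
\]
\end{lemma}
\begin{proof}
Condition on $\pi$ and fix an integer $s\ge1$. Then $\E X(w)^s$ is the sum, over tuples $(S_1,\dots,S_s)$, of the probability that all $\fE(S_i)\le w$. Put
\[
U_i=\T\cup S_1\cup\dots\cup S_{i-1},\qquad A_i=S_i\cap U_i,\qquad D_i=S_i\setminus U_i .
\]
The atoms in $U_i$ determine $\y$, $\Pi_{A_i}$ and the costs of $S_1,\dots,S_{i-1}$. They are independent of $\bPhi_{D_i}$. Given these atoms, $Y(D_i|A_i)$ and $Z(D_i|A_i)$ therefore have the law in Lemma~\ref{lem:tail}, with $p=|A_i|+1$ and $m=M-p$.

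The event $\fE(S_i)\le w$ forces the two traces for $A_i$ to sum to at least $\theta|D_i|-w$, a number which is at most $R+1$ for large $N$. Its conditional probability is thus at most $e^{nw-L|D_i|+o(M)}$. Given $S_1,\dots,S_{i-1}$, there are at most $2^{sK}$ choices of $A_i$, and
\[
\sum_{D_i}e^{-L|D_i|}\le(1+K/N)^N\le e^K .
\]
Summing over $S_s,S_{s-1},\dots,S_1$ in turn gives $\E X(w)^s\le e^{snw+o(M)}$. Apply Markov's inequality with $s>C/\varepsilon$.
\end{proof}

\subsection{Run Time with the Excess Cost Model}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and fix $\varepsilon,C>0$. For large $N$, every $\xi$ and every $w\ge0$, the unpruned search satisfies
\[
\Pb\big(\WE>e^{n(w+\varepsilon)}\big)\le\exp\big\{-n\big(\min\{\kappa_\xi(w),C\}-\varepsilon\big)\big\}.
\]
Moreover, $\WE\le e^{n(\Delta_\xi(I)+\varepsilon)}$ with probability tending to one.
\end{theorem}
\begin{proof}
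Suppose that a chain satisfies $\fE(\pi(S_k))\le w'$ for all $k$. Expanding $\pi(S_{K-1})$ ends the search. Before each iteration, the first unexpanded set $\pi(S_k)$ is therefore defined, and it is open. Every expanded support then has cost at most $w'$. No support is expanded twice, so
\begin{equation}\label{eq:block}
\WE\le X(w').
\end{equation}

Put $\kappa'=\min\{\kappa_\xi(w),C\}$. By Lemma~\ref{lem:tail} with $p=0$, the event $\tr_q\psi(H_0)\ge\kappa'$ has probability at most $e^{-n\kappa'+o(M)}$. Assume that it does not occur. Let $\psi_1\ge\psi_2\ge\cdots$ be the values of $\psi$ at the eigenvalues of $H_0$, extended by zeros. Since $\sum_{k\le q/3}\psi_k\le C$, some $k\le q/3$ has $k\psi_k=O(1/\ln q)$.

Form $H$ from $H_0$ by keeping the eigenvalues which give $\psi_1,\dots,\psi_k$ and replacing the others by $1$. Lemma~\ref{lem:proxy} applies with $\eta=O(\sqrt{\psi_k})$, so its error term is $o(1)$. Also $\Psi(H)<\kappa_\xi(w)$, which implies $\Delta_\xi(H)<w$. Hence \eqref{eq:block} holds with $w'=w+\varepsilon/2$. Lemma~\ref{lem:count}, with $\varepsilon/2$ in place of $\varepsilon$, gives the first claim.

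For the second claim, $\|H_0-I\|=O(\sqrt{K/M})=o(1)$ with probability tending to one. Repeat the argument with $H=I$ and $k=1$.
\end{proof}

\subsection{Run Time with an Arbitrary Cost Model}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and fix $\varepsilon,C>0$. For large $N$, every $\xi$, every cost model $f$, every $K\le\Kmax\le M-K$, and every $w\ge0$ with $\kappa_\xi(w)\le C$, the unpruned search satisfies
\[
\Pb\big(W_f\ge e^{n(w-\varepsilon)}\big)\ge e^{-n(\kappa_\xi(w)+\varepsilon)} .
\]
Moreover, $W_f\ge e^{n(\Delta_\xi(I)-\varepsilon)}$ with probability tending to one.
\end{theorem}
\begin{proof}
We may assume $w>\varepsilon$. Choose $H$ with $\Delta_\xi(H)\ge w$ and $\Psi(H)\le\kappa_\xi(w)+\varepsilon/2$. Let $\Pb_H$ be the law under which the rows of $(\boldsymbol\phi_{\pi(1)},\dots,\boldsymbol\phi_{\pi(K)})$ are independent $\mathcal N(0,H)$ vectors. The laws of $\pi$ and of the false atoms are unchanged, and still $\y=\bPhi\x$. The relative entropy of $\Pb_H$ with respect to $\Pb$ is $n\Psi(H)$. By data processing, every event $\mathcal E$ satisfies
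\[
\Pb_H(\mathcal E)\ln\frac1{\Pb(\mathcal E)}\le n\Psi(H)+\ln2 .
\]
With $Q=\lfloor e^{n(w-\varepsilon)}\rfloor$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\Pb_H(W_f\le Q)\to0 .
\end{equation}
The second claim is the case $H=I$, $w=\Delta_\xi(I)$ of \eqref{eq:goal}.

\emph{Reduction to one set.} The last expanded path contains $K-1$ true indices, and all its prefixes were expanded. Their true parts form a chain. If $W_f\le Q$, then the following event $\mathcal E_S$ occurs for some $S\subsetneq[K]$ with $\ex_H(S)\ge w$: one of the first $Q$ expanded paths meets $\T$ exactly in $\pi(S)$. There are at most $2^K=e^{o(M)}$ such sets. We show that each $\Pb_H(\mathcal E_S)$ is exponentially small in $M$, uniformly in $S$.

Fix $S$, and choose $A\subset S$ with $F_H(S)-F_H(A)\ge w$. Put $D=S\setminus A$, $d=|D|$ and $J=J_H(S)-J_H(A)$. Then
\begin{equation}\label{eq:gap}
\theta d-J\ge w .
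\end{equation}

\emph{Removing the other true atoms.} Let $U=[N]\setminus\pi([K]\setminus S)$. Run a second search with the same $\y$ and $f$, using only the indices in $U$. In the full search, paths within $U$ are generated only from paths within $U$. Their costs and their equivalences involve no other atoms. Whenever the full search expands such a path, it takes the first open one in the order of cost. By induction, the paths within $U$ which it expands form an initial segment of the second search.

Let $\mathcal L$ list the supports expanded in the first $Q$ iterations of the second search. This list is a function of $(U,\y,\bPhi_U)$. On $\mathcal E_S$, one of its members contains $\pi(D)$.

\emph{The list is too short.} Condition on $\y$, on $\bPhi_{\pi(A)}$, and on the values of $\pi$ outside $D$. Then $\pi|_D$ is a uniform injection into $U\setminus\pi(A)$. The rows $\varphi_i$ of $\bPhi_{\pi(D)}$ are independent Gaussian vectors with covariance $Z=Z_H(D|A)$ and conditional means $m_i$. Unconditionally, the $m_i$ are independent centred Gaussian vectors with covariance $Y=Y_H(D|A)$.

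Compare this with the reference law in which $\bPhi_{\pi(D)}$ is replaced by an independent standard Gaussian matrix, with $\y$ kept unchanged. The logarithm of the density ratio is
\[
\ell=\frac12\sum_{i=1}^M\Big(\|\varphi_i\|^2-(\varphi_i-m_i)^\top Z^{-1}(\varphi_i-m_i)-\ln\det Z\Big).
\]
Under $\Pb_H$ it has mean $nJ$, by \eqref{eq:chain}. Write $m_i=Y^{1/2}g_i'$ and $\varphi_i-m_i=Z^{1/2}g_i$, with $g_i',g_i$ independent and standard. Up to a constant, the $i$th summand is the quadratic form in $(g_i',g_i)$ with matrix
\[
\begin{pmatrix}Y&Y^{1/2}Z^{1/2}\\Z^{1/2}Y^{1/2}&Z-I\end{pmatrix}.
\]
Its Frobenius norm is $O(1)$, by Lemma~\ref{lem:bounds} and $\tr(YZ)\le\|H\|\tr Y$. The Hanson--Wright inequality gives $\Pb_H(\ell>n(J+\varepsilon/2))\le e^{-cM}$ for large $N$, with $c=c(\varepsilon,C)>0$.

Under the reference law, $\pi|_D$ is conditionally independent of $\mathcal L$. Each listed support has at most $M$ indices. The probability that one of them contains $\pi(D)$ is therefore at most
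\[
Q\Big(\frac M{N-K}\Big)^d\le Qe^{-dL+O(K\ln L)}=Qe^{-n\theta d+o(M)} .
\]
Changing measure on $\{\ell\le n(J+\varepsilon/2)\}$ and using \eqref{eq:gap}, we obtain
\[
\Pb_H(\mathcal E_S)\le e^{-cM}+Qe^{n(J+\varepsilon/2-\theta d)+o(M)}\le e^{-cM}+e^{-n\varepsilon/2+o(M)} .
\]
This proves \eqref{eq:goal}.
\end{proof}

The two theorems have the same rate function. This gives optimality of the Exc model for each individual signal.

\begin{corollary}\label{cor:opt}
Assume \eqref{eq:regime}, fix $\rho>0$, and let $\Lambda_\xi(\rho)=\sup_H\{\rho\Delta_\xi(H)-\Psi(H)\}$. For the unpruned search, uniformly in $\xi$ and in the cost model $f$,
\[
\E\WE^\rho=e^{n\Lambda_\xi(\rho)+o(M)}\le e^{o(M)}\,\E W_f^\rho .
\]
\end{corollary}
\begin{proof}
We have $\Lambda_\xi(\rho)=\sup_{w\ge0}\{\rho w-\kappa_\xi(w)\}\ge0$. Take $C=\rho(R+1)$. Since $\kappa_\xi(w)=\infty$ for $w>K\theta$, only those $w$ with $\kappa_\xi(w)\le C$ contribute. Theorem~\ref{thm:lower} thus gives $\E W_f^\rho\ge e^{n\Lambda_\xi(\rho)-o(M)}$ for every $f$.

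Conversely, $\WE\le(eN/K)^K\le e^{n(R+1)}$. Hence
\[
\E\WE^\rho\le e^{\rho n\varepsilon}+\sum_{0\le i\le(R+1)/\varepsilon}e^{\rho n(i+2)\varepsilon}\,\Pb\big(\WE>e^{n(i+1)\varepsilon}\big).
\]
By Theorem~\ref{thm:upper} with $w=i\varepsilon$, each term is at most $e^{n(\Lambda_\xi(\rho)+(2\rho+1)\varepsilon)}$. Let $\varepsilon\to0$.
\end{proof}

\subsection{A Note on Pruning}
\label{sec:pruning}

Suppose that only the $P$ cheapest open paths are stored and that discarded supports are not reopened. A discarded path has $P$ paths ahead of it, so the first $P$ iterations are unaffected. With all children allowed and $P\ge e^{n(w+\varepsilon)}$, Theorem~\ref{thm:upper} therefore bounds the probability that pruning prevents recovery under the Exc model. This is a quantitative counterpart of the optimal pruning assumption in \cite{KE16}.

Theorem~\ref{thm:lower} covers every rule which rejects a path on the basis of $\y$ and the path's own atoms, such as a correlation threshold: give rejected paths infinite cost. It does not cover selection of the top $B$ children, or runs with more than $P$ iterations under a size limit. Nor is it a lower bound for all algorithms. For example, lattice methods can exploit discrete coefficients \cite{GZlat}.

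\section{Analyses for Different Signal Statistics}
\label{sec:stat}

\subsection{The Hardest Signals}

We call $\xi$ a CARS vector if all $|\xi_j|$ are equal. The signs play no role. For $0<a\le1$, define
\begin{equation}\label{eq:beta}
\beta(a)=\max_{0\le t<1}\{Rt-at-\psi(1-t)\}=\psi\big(\max\{1,\,1+R-a\}\big).
\end{equation}
The equality holds because the expression in braces is $(1+R-a)t+\ln(1-t)$.

\begin{theorem}\label{thm:worst}
Assume \eqref{eq:regime} and fix $C$. Uniformly over all $\xi$ and all $H$ with $\Psi(H)\le C$,
\[
\Delta_\xi(H)\le\beta(a)+o(1),\qquad a=\min\{1,\lambda_{\min}(H)\}.
\]
If $\xi$ is a CARS vector and $a\in(0,1]$ is fixed, then $H_a=I-(1-a)\xi\xi^\top/\|\xi\|^2$ satisfies $\Psi(H_a)=\psi(a)$ and $\Delta_\xi(H_a)\to\beta(a)$.
\end{theorem}
\begin{proof}
We omit the subscript $H$ on $F$ and $\ex$. Fix $\delta>0$ with $1/\delta$ an integer.

\emph{Step 1: a random order.} We claim that for every $A\subsetneq[K]$, the complement $A^c$ can be ordered so that
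\begin{equation}\label{eq:rise}
F(E_i)-F(A)\le\beta':=\beta(a)+R\delta+o(1),\qquad0\le i<|A^c| ,
\end{equation}
where $E_i$ is the union of $A$ and the first $i$ indices. The $o(1)$ term is uniform in $A$.

By \eqref{eq:chain}, one index raises $F$ by at most $\theta$. So we may assume $|A^c|>\delta K$. Scale $\xi$ so that $\|\xi_{A^c}\|=1$, and take $g$ and $c=Hg$ as in the proof of Lemma~\ref{lem:bounds}. Then $c_A=0$, and $|c^\top\xi|$ is the $H$-distance from $\xi$ to $\operatorname{span}(e_j:j\in A)$. This distance is at least $\sqrt a$. Hence $a\le\|c\|^2\le\|H\|$.

Call $j\in A^c$ \emph{heavy} if $\max\{\xi_j^2,c_j^2\}>K^{-1/2}$, and \emph{light} otherwise. There are $O(\sqrt K)$ heavy indices. Give them time $0$, give the light indices independent uniform times in $[0,1]$, and order $A^c$ by time. Let $D_t$ be the set of indices with time at most $t$. The following estimates hold with probability tending to one, for all $t\in\{\delta,2\delta,\dots,1-\delta\}$, by Chebyshev's inequality.

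First, each of the $1/\delta$ time intervals contains at most $\delta K+o(K)$ indices, and $D_t\ne A^c$. Second, $\sum_{\text{light}}c_j^4=o(1)$, so
\[
\tr Y_H(D_t|A)\ge\|c_{D_t}\|^2\ge at-o(1).
\]

Third, we find a small eigenvalue of $Z=Z_H(D_t|A)$. Define $u$, supported on $D_t$, by $u_j=(1-t)\xi_j$ for heavy $j$ and $u_j=\xi_j$ for light $j\in D_t$. Regard $\xi_{A^c}$ as a vector of $\mathbb{R}^K$ and put $v=u-t\xi_{A^c}$. Then $v_j=(\mathbf 1\{j\in D_t\}-t)\xi_j$ for light $j$, and $v_j=0$ otherwise. Since $\xi_{A^c}\in V_A$, we have $u^\top Zu\le v^\top Hv$.

The diagonal part of $v^\top(H-I)v$ is at most $K^{-1/4}\|H-I\|_F$ in absolute value. Its off-diagonal part has mean zero and variance at most $2\|H-I\|_F^2/K$. With $\sigma=\sum_{\text{light}}\xi_j^2$, it follows that
\[
v^\top Hv=t(1-t)\sigma+o(1),\qquad\|u\|^2=(1-t)^2(1-\sigma)+t\sigma+o(1).
\]
The latter quantity is bounded away from zero. Thus $\lambda_{\min}(Z)\le1-t+o(1)$, and $\tr\psi(Z)\ge\psi(1-t)-o(1)$.

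By \eqref{eq:chain} and \eqref{eq:beta}, $F(A\cup D_t)-F(A)\le\beta(a)+o(1)$ at the grid times. Within a time interval, $F$ rises by at most $R\delta+o(1)$. This proves \eqref{eq:rise}.

\emph{Step 2: uncrossing.} The bound \eqref{eq:rise} compares $E_i$ only with $A$, whereas the excess compares it with all its subsets. Call $A$ \emph{settled} if $\ex(A)=0$. The empty set is settled. If $A$ is settled and $A\cup A'\ne[K]$, then \eqref{eq:sub} gives
\begin{equation}\label{eq:settled}
F(A\cup A')\le F(A')+F(A)-F(A\cap A')\le F(A').
\end{equation}

Start from a settled $A$ and take the sets $E_i$ of Step 1. If none of them has a subset with $F$ value below $F(A)$, they all have excess at most $\beta'$, and they complete the chain.

Otherwise, let $E_m$ be the first one with such a subset. Let $A^*$ minimize $F$ over the subsets of $E_m$. By \eqref{eq:settled}, we may take $A^*\supseteq A$. Then $A^*$ is settled and $A^*\ne A$. For $i<m$, the set $E_i\cup A^*$ lies in $E_m$, so
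\[
F(E_i\cap A^*)\le F(E_i)+F(A^*)-F(E_i\cup A^*)\le F(E_i)\le F(A)+\beta' .
\]
Every subset of $E_i$ has $F$ value at least $F(A)$. Hence $\ex(E_i\cap A^*)\le\beta'$. The sets $E_i\cap A^*$, $0\le i\le m$, lead from $A$ to $A^*$ by at most one index at a time. Repeat the construction from $A^*$. After finitely many rounds we obtain a chain with all excesses at most $\beta'$. Letting $\delta\to0$ proves the upper bound.

\emph{Step 3: CARS vectors.} Let $u=\xi/\|\xi\|$ and $|S|=tK$. Direct computation gives $Z_{H_a}(S|\emptyset)=I-u_Su_S^\top$, and $\|u_S\|^2=t$. Hence $J_{H_a}(S)=at+\psi(1-t)$. Every chain contains a set of each size, and $\ex(S)\ge F(S)$. Thus $\Delta_\xi(H_a)\ge\beta(a)-o(1)$. Finally, $H_a$ has the eigenvalue $a$, and all its other eigenvalues are $1$.
\end{proof}

\subsection{Phase Transitions of the Run Time}

\begin{theorem}\label{thm:cutoff}
Assume \eqref{eq:regime} and consider the unpruned search. In (i) and (ii), the expression is an upper bound for the Exc model on every signal, and a lower bound for every cost model on CARS signals.
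\begin{enumerate}
\item[(i)] For fixed $z$ with $\max\{1,R\}<z<1+R$, the probability of more than $e^{n\psi(z)}$ iterations is
\[
e^{-n\psi(1+R-z)+o(M)} .
\]
\item[(ii)] For fixed $\rho>0$, the $\rho$th moment of the number of iterations is $e^{n\Lambda^*(\rho)+o(M)}$, where
\[
\Lambda^*(\rho)=\max_{0<a\le1}\{\rho\beta(a)-\psi(a)\}.
\]
\item[(iii)] $\Lambda^*(1)=0$ if $R\le1$, and $\Lambda^*(1)=\sqrt{R^2-1}-\arcosh R$ if $R>1$.
\item[(iv)] If $R<1$, then $\Lambda^*(\rho)=0$ exactly when
\[
\rho\le\rho^*(R):=\min_{0<a<R}\frac{\psi(a)}{\psi(1+R-a)},
\]
and $\rho^*(R)>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Theorem~\ref{thm:worst} we always have $\Psi(H)\ge\psi(a)$, with equality for $H_a$. For (i), put $a_0=1+R-z\in(0,\min\{1,R\})$, so that $\beta(a_0)=\psi(z)$. Both $\beta$ and $\psi$ are continuous and nonincreasing on $(0,1]$, and strictly decreasing near $a_0$. Given $\delta>0$, Theorem~\ref{thm:worst} therefore yields, for small $\varepsilon$ and large $N$,
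\[
\kappa_\xi(\psi(z)-\varepsilon)\ge\psi(a_0)-\delta\ \text{ for all }\xi,\qquad
\kappa_\xi(\psi(z)+2\varepsilon)\le\psi(a_0)+\delta\ \text{ for CARS }\xi .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give (i). Only matrices with $\Psi(H)\le\rho(R+1)$ matter in $\Lambda_\xi(\rho)$. Hence Theorem~\ref{thm:worst} and Corollary~\ref{cor:opt} give (ii).

The power series of the logarithm shows that $\psi(1+t)<\psi(1-t)$ for $0<t<1$. If $R\le1$ and $a<1$, then $\beta(a)\le\psi(2-a)<\psi(a)$. This gives the first part of (iii). For $R<1$, it also shows that the ratio in (iv) exceeds $1$. That ratio is continuous and tends to infinity at both ends of $(0,R)$, and $\beta(a)=0$ for $a\ge R$. This proves (iv).

For $R>1$, put $z=1+R-a$. Then $\beta(a)-\psi(a)=z-a-\ln(z/a)$ has derivative $1/a+1/z-2$ in $a$. Its maximum on $(0,1]$ is at $a=(1+R-\sqrt{R^2-1})/2$. There $z-a=\sqrt{R^2-1}$ and $z/a=R+\sqrt{R^2-1}$, which completes (iii).
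\end{proof}

For CARS signals, the last statements of Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal typical run time is $e^{n\beta(1)+o(M)}$. It becomes exponential at $R=1$, exactly where the mean does. Beyond this rate the two exponents differ. At $R=2$, which is half the number of measurements needed by BP, the typical and mean run times are about $\binom NK^{0.153}$ and $\binom NK^{0.208}$.

\subsection{A Hybrid Approach for Exact Recovery}

In \cite{KE16}, tree search is called only when OMP fails. We use the same design with BP as the first stage. Solve BP, and accept its solution if it has at most $K$ nonzero entries. Otherwise, run the unpruned search with the Exc model. We count real arithmetic operations, and charge polynomially many for a logarithm or an eigenvalue decomposition.

\begin{theorem}\label{thm:hybrid}
Assume \eqref{eq:regime} with $R<1$, and let $K$ be known. For large $N$ and every $\xi$, the hybrid returns the solution $\x$ of \eqref{eq:l0} with probability one. Let $\tau$ be the number of operations in its second stage. Then $\E\tau^\rho\to0$, uniformly in $\xi$, for every fixed $0<\rho<\rho^*(R)$. In particular, $\E\tau\to0$.
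\end{theorem}
\begin{proof}
Almost surely any $2K$ atoms are linearly independent, so an accepted BP solution is $\x$. The second stage also returns $\x$. By \eqref{eq:BP}, it is called on an event $\mathcal F$ of probability at most $e^{-n(1-\sqrt R)^2+o(M)}$. One iteration takes $2^KN^{O(1)}=e^{o(M)}$ operations, including the updates of a heap and a trie. By H\"older's inequality, with $\rho^*=\rho^*(R)$,
\[
\E\tau^\rho\le e^{o(M)}\big(\E\WE^{\rho^*}\big)^{\rho/\rho^*}\,\Pb(\mathcal F)^{1-\rho/\rho^*} .
\]
The moment on the right is $e^{o(M)}$ by Theorem~\ref{thm:cutoff}, and the last factor is exponentially small. The case $\rho=1$ is included because $\rho^*>1$.
\end{proof}

\subsection{Uniformly Spread Magnitudes}

The agreement between the typical and the mean threshold does not hold for all signals. It fails for a deterministic version of the uniform ensemble used in \cite{KE16}.

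\begin{proposition}\label{prop:unif}
Assume \eqref{eq:regime}, let $\xi_j=K+1-j$, and consider the unpruned search. If $R<3$, then $M^{-1}\ln\WE\to0$ in probability. However, for every $\rho>0$ there are $R<3$ and $c_0>0$ such that $\E W_f^\rho\ge e^{c_0M}$ for large $N$ and every cost model $f$.
\end{proposition}
\begin{proof}
Put $u=\xi/\|\xi\|$. Then $J_I(S)=-\ln(1-\|u_S\|^2)$, so $[k]$ minimizes $F_I$ among sets of size $k$. With $l=K-k\ge2$,
\[
F_I([k+1])-F_I([k])=\theta+\ln\Big(1-\frac{6l}{(l+1)(2l+1)}\Big)\le\theta-\frac3{K+2}.
\]
This is negative for $R<3$ and large $N$. Hence $\Delta_\xi(I)=0$, and Theorem~\ref{thm:upper} gives the first claim.

For the second claim, fix a small $t>0$. We suppress terms which vanish as $N\to\infty$. Then $Ku_j^2=3(1-j/K)^2$. Put
\[
\bar u_j=\min\{u_j,u_{\lceil tK\rceil}\},\qquad c=\bar u/(\bar u^\top u),\qquad H=I-uu^\top+cc^\top .
\]
We have $\|u-\bar u\|^2=t^3$ and $\bar u^\top u=1-O(t^2)$. Since $c^\top u=1$, the matrix $H$ is positive definite with determinant $1$, and $\Psi(H)=\|c-u\|^2=O(t^3)$. Also $Hu=c$, which gives $Z_H(S|\emptyset)=I-u_Su_S^\top$. Every $S$ of size $\lceil tK\rceil$ therefore satisfies
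\[
J_H(S)=\|c_S\|^2+\psi(1-\|u_S\|^2)\le3t(1-t)^2+\psi(1-3t)+O(t^3)=3t-\tfrac32t^2+O(t^3).
\]
Thus $\Lambda_\xi(\rho)\ge\rho(R-3)t+\frac32\rho t^2-O(t^3)$, where the last constant depends only on $\rho$. Choose $t$ small and then $R<3$ close to $3$, so that this is positive. Corollary~\ref{cor:opt} completes the proof.
\end{proof}

\section{Summary}

We have determined the distribution of computation of unpruned {\AOMP} on the exponential scale, for noise-free Gaussian measurements in the regime \eqref{eq:regime}. Long searches are governed by deviations of the Gram matrix of the true atoms. The Exc cost model attains the resulting rate function for every signal. No cost model computed from the measurements and the atoms of a path has a better one, even if it knows the coefficients.

CARS signals are asymptotically the hardest, and their optimal mean run time is subexponential exactly up to the rate at which BP stops working. As a result, $(2+\varepsilon)K\ln(N/K)$ measurements suffice to solve the $\ell_0$ problem with probability one, at the expected cost of one linear program and $o(1)$ further operations.

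These results are asymptotic, and we have made no numerical evaluation. Computing \eqref{eq:cost} directly involves up to $2^K$ subsets. This does not affect the exponents, but it matters in practice. It remains open whether a polynomial-time cost model has the same tail. Bounded branching, noisy measurements and a fixed ratio $K/N$ are also left for future work.

\end{document}
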